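# The breakdown point of Bayes map iterated filtering

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bayes map of iterated filtering is well understood for log-concave likelihoods, but classical asymptotics only makes a likelihood close to log-concave in $L^1$. We determine how large an $L^1$ error the map tolerates, uniformly over the number of iterations and over all perturbation scales of at least $\sigma$. In dimension $d\ge3$ the threshold is $(2\pi\sigma^2)^{d/2}/\zeta(d/2)$. It is $2\pi\sigma^2/\log(1/\sigma)$ for $d=2$, and of order $\sigma^{3/2}$ for $d=1$. For data cloning it is zero. We also compute the worst-case loss of log-likelihood beyond the threshold. As a consequence, iterated filtering satisfies a Bernstein–von Mises theorem uniformly in the number of iterations, even when no maximum likelihood estimator exists. The conditions on the cooling schedule are necessary and sufficient.

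*Keywords:* Iterated filtering, Bayes map, Data cloning, Unbounded likelihood, Bernstein–von Mises theorem, Pinning

## 1. Introduction

Iterated filtering (Ionides et al., 2006) fits latent variable models that can be simulated but whose likelihood cannot be evaluated. In the version of Ionides et al. (2015), a distribution on the parameter space is alternately blurred by a random perturbation and reweighted by the likelihood. Without the blur this is data cloning (Lele et al., 2007). Existing theory treats both methods as ways of computing the maximum likelihood estimator (MLE). Ionides et al. (2015) work with bounded likelihoods that are continuous near their maximum. Nguyen (2016) assumes strong log-concavity and treats the blur as a summable error added to data cloning. Chen et al. (2024) allow slow cooling and multimodal likelihoods, on a compact parameter set and under smoothness conditions.

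Log-concavity is a natural idealization, since by the Bernstein–von Mises theorem a normalized likelihood is nearly Gaussian. That approximation, however, holds in $L^1$. It allows thin spikes of any height, and normal mixtures have such spikes. A spike of arbitrarily small mass can capture both the MLE and data cloning. We therefore ask: **how much likelihood mass must be changed before iterated filtering changes its answer?**

We find this mass, with its exact constant when $d\ge2$ (Theorem 8), and the worst-case bias beyond it (Theorem 9). We then show that the blur makes iterated filtering an efficient estimator under conditions too weak for maximum likelihood (Theorem 11). With $N$ observations, the perturbations may be cooled to order $N^{-1/2}$ under Le Cam's conditions, and to $e^{-o(N)}$ if the model is also smooth near the truth. Neither bound can be improved. To our knowledge, these are the first guarantees for the Bayes map that do not need a well-behaved maximizer. Like Nguyen (2016), we study the exact map with one perturbation per pass through the data, and not its particle approximation.

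Several related results should be credited.

- The number $(2\pi)^{d/2}/\zeta(d/2)$ is the critical point of a free Gaussian random walk pinned at one site (Bolthausen et al., 2009). Our lower bounds adapt the renewal argument for that model. The main new work is the matching upper bound for all contaminations, schedules and horizons.
- Controlling a potential through a Green function goes back to Khas'minskii (1959).
- Time-uniform robustness of filters is known when the likelihood error is small in ratio (Kleptsyna and Veretennikov, 2015), which excludes spikes. Whiteley (2021) proves forgetting for exactly log-concave likelihoods.
- Weiss and Wolfowitz (1967) and Ionides (2005) showed that smoothing once, before maximizing, can repair maximum likelihood. Tanaka and Takemura (2006) repair it in mixtures by a very small lower bound on the component scales.

Section 2 defines the problem and recalls the classical theorem we need. Section 3 contains the results. The three lemmas are proved in the Supplement, which follows the references.

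## 2. Problem definition

Let $L(\theta)$, $\theta\in\mathbb R^d$, be the likelihood of a model, with any latent variables integrated out. Write $K_n$ both for the $\mathcal N(0,\sigma_n^2I_d)$ density and for convolution with it. The Bayes map and its iterates are

$$
B_n(\mu)=\frac{L\,K_n\mu}{\int L\,K_n\mu},\qquad \pi_n=B_n(\pi_{n-1}). \tag{1}
$$

They are defined whenever $L\ge0$ and $0<\int L<\infty$. We fix a probability measure $\pi_0$ and a scale $\sigma_1>0$. Then $q=K_1\pi_0$ is a positive, bounded, Lipschitz function. Setting $\sigma_2=\sigma_3=\dots=0$ gives data cloning with prior $q$, that is, $\pi_n\propto qL^n$.

Let $\tilde\pi_n$ be the sequence obtained from the same $\pi_0$ and the same scales when $L$ is replaced by another such function $\tilde L$. Our object of study is

$$
D(\varepsilon,\sigma)=\sup\Big\{\|\tilde\pi_n-\pi_n\|_{TV}:\ n\ge1,\ \ \sigma_2,\dots,\sigma_n\ge\sigma,\ \ \|\tilde L-L\|_1\le\varepsilon\Big\},
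$$

where the total variation distance takes values in $[0,1]$. The schedule need not be monotone, and $\tilde L$ may be unbounded and discontinuous.

The choice of the $L^1$ norm comes from the following setting. Let $Y_1,\dots,Y_N$ be independent with density $p_{\theta_0}$, from a jointly measurable family indexed by a bounded open set $\Theta\ni\theta_0$. Put $L_N(\theta)=1_\Theta(\theta)\prod_ip_\theta(Y_i)$.

**Assumption 1.** *The model is differentiable in quadratic mean at $\theta_0$, with score $\dot\ell$ and nonsingular information $\mathcal I$. For each $r>0$ there are tests $\phi_N$ with $E_{\theta_0}\phi_N\to0$ and $\sup_{|\theta-\theta_0|\ge r}E_\theta(1-\phi_N)\to0$.*

**Theorem 2** (van der Vaart, 1998, Theorem 10.1 and Lemma 10.3). *Suppose Assumption 1 holds, and let $T_N=\theta_0+(N\mathcal I)^{-1}\sum_i\dot\ell(Y_i)$. Then*

$$
\Big\|\,L_N\Big/\!\int L_N-\mathcal N\big(T_N,(N\mathcal I)^{-1}\big)\Big\|_{TV}\to0\quad\text{in probability.}
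$$

*For each $r>0$, the tests can be chosen so that $\sup_{|\theta-\theta_0|\ge r}E_\theta(1-\phi_N)$ decays exponentially in $N$.*

This theorem describes a single application of Bayes' rule. It gives no control of $L_N^2$, which need not be integrable.

## 3. Main result

We use the log-concavity hypothesis of Nguyen (2016). Coordinates are chosen so that the maximizer is $0$ and the lower curvature bound is $1$, and $L$ is scaled to have maximum $1$.

**Assumption 3.** *$L=e^{-V}$, where $V\in C^2(\mathbb R^d)$, $V(0)=0$, $\nabla V(0)=0$ and $I_d\le\nabla^2V\le\chi I_d$.*

**Assumption 4.** *$\sup q\le H\inf_{|x|\le1}q(x)$.*

Every $\pi_0$ satisfies Assumption 4 for some $H$. Constants $c,C>0$ depend only on $d,\chi,H$ and may change from line to line.

Say that a positive function $f$ has *profile* $a\ge0$ if

$$
c\,e^{-Ca|x|^2}\le f(x)/f(0)\le C\,e^{-ca|x|^2}\quad\text{for all }x .
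$$

Profiles add when two functions are multiplied. If $a>0$, then $\int f\asymp f(0)a^{-d/2}$.

The unnormalized recursion with a flat start, and an associated scalar recursion, are

$$
u_1=1,\quad f_k=Lu_k,\quad u_{k+1}=K_{k+1}f_k;\qquad a_1=1,\quad a_{k+1}=1+\frac{a_k}{1+\sigma_{k+1}^2a_k}.
$$

**Lemma 5.** *Suppose Assumption 3 holds, and let $\Delta=\sup_x\|\nabla^2V(x)-\nabla^2V(0)\|\le\chi$. For every schedule:*

*(a) $a_kI_d\le-\nabla^2\log f_k\le\chi a_kI_d$.*

*(b) The mean of $f_k/\int f_k$ has norm at most $2\Delta\sqrt{d/a_k}$.*

*(c) $f_k$ has profile $a_k$, and $u_k$ has profile $a_k-1$.*

*(d) If $\sigma_2,\dots,\sigma_k\ge\sigma$, then $a_k\le1+1/\sigma$.*

*Proof.* This is proved in Supplement S1. □

Fix a horizon $n$. Let $h_n=1$ and $h_k=K_{k+1}(Lh_{k+1})$. These are the functions $u$ of the reversed schedule, so Lemma 5 applies to them. The number $Z=\int f_kh_k$ does not depend on $k$.

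Multiply $q$ by a constant so that $\int qLh_1=Z$, and let $w_1=q$ and $w_{k+1}=K_{k+1}(Lw_k)$. Then $\pi_n=Lw_n/Z$. For $k<m\le n$, define

$$
Q_{k,m}(x_k,x_m)=\int\prod_{i=k+1}^{m}K_i(x_i-x_{i-1})\prod_{i=k+1}^{m-1}L(x_i)\,dx_i,
\qquad
Q^\circ_{k,m}(x,y)=Q_{k,m}(x,y)-\frac{h_k(x)u_m(y)}{Z}.
$$

**Lemma 6.** *Suppose Assumptions 3 and 4 hold, $\sigma\le1$, and $\sigma_2,\dots,\sigma_n\ge\sigma$. For a suitable constant $C$, put*

$$
\Gamma_j=\begin{cases}(2\pi)^{-d/2}\big(\frac1{j\sigma^2}+\frac C\sigma\big)^{d/2}+C\sigma^{-d/2},& j\le2/\sigma,\\[2pt] C\sigma^{-d/2}e^{-j\sigma/2},& j>2/\sigma.\end{cases}
$$

*Then:*

*(a) $u_k(0)\|h_k\|_\infty\le C\sigma^{-d/2}Z$ for $k\le n$.*

*(b) For $k<m\le n$,*

$$
u_k(0)\|Q^\circ_{k,m}\|_\infty\le\Gamma_{m-k}\,u_m(0),\qquad
u_k(0)\sup_x\int|Q^\circ_{k,n}(x,y)|L(y)\,dy\le C\sigma^{-d/2}e^{-(n-k)\sigma/2}Z .
$$

*(c) $\|w_m-u_m\|_\infty\le Ce^{-m\sigma/2}u_m(0)$ for $m\le n$, and $\|L(w_n-u_n)\|_1\le Ce^{-n\sigma/2}Z$.*

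*Proof.* This is proved in Supplement S2. □

The lower bounds use constant schedules.

**Lemma 7.** *Let $\sigma_k=\sigma$ for $k\ge2$. Write $K$ for the common kernel and $K^{1/2}$ for convolution with $\mathcal N(0,\sigma^2I_d/2)$. Let $\tilde L\ge0$ with $0<\int\tilde L<\infty$.*

*(a) $\tilde\pi_n$ converges in total variation to a density $\tilde\pi_\infty$ that does not depend on $q$. It satisfies $\lambda\tilde\pi_\infty=\tilde LK\tilde\pi_\infty$, where $\lambda=\sup_{\|g\|_2=1}\int\tilde L\,(K^{1/2}g)^2$.*

*(b) For every cube $E$ of side $\sigma$ with $\inf_E\tilde L>0$, and every Borel set $U$,*

$$
\tilde\pi_\infty(U)\le C\,\sup_U\tilde L\,\big/\inf_E\tilde L .
$$

*(c) Suppose Assumption 3 holds, and that $\xi\in\mathbb R^d$, $\lambda_0>1$ and $J\ge1$ satisfy*

$$
\varepsilon\,e^{-\chi dJ^2\sigma^2/2}\sum_{j=1}^J\lambda_0^{-j}L(\xi)^{j-1}(2\pi j\sigma^2)^{-d/2}>1. \tag{2}
$$

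*Then there is an $\tilde L\ge L$ with $\|\tilde L-L\|_1=\varepsilon$ and $\int|x-\xi|^2\,\tilde\pi_\infty(dx)\le(d+\lambda_0)\sigma^2/(\lambda_0-1)$.*

*Proof.* This is proved in Supplement S3. □

Define

$$
\varepsilon_c(\sigma)=\begin{cases}\sigma^{3/2},&d=1,\\ 2\pi\sigma^2/\log(1/\sigma),&d=2,\\ (2\pi\sigma^2)^{d/2}/\zeta(d/2),&d\ge3,\end{cases}
\qquad\qquad G(\sigma)=\sum_{j\ge1}\Gamma_je^{j\sigma/4},
$$

where $\zeta$ is the Riemann zeta function.

**Theorem 8** (breakdown point). *Suppose Assumptions 3 and 4 hold. If $\sigma\le1$ and $\varepsilon G(\sigma)<1$, then*

$$
D(\varepsilon,\sigma)\le\frac{C\,\varepsilon\,\sigma^{-1-d/2}}{1-\varepsilon G(\sigma)}. \tag{3}
$$

*As $\sigma\to0$, the product $\varepsilon_c(\sigma)G(\sigma)$ tends to $1$ if $d\ge2$ and stays bounded if $d=1$. For $d\ge2$,*

$$
\lim_{\sigma\to0}D\big(t\,\varepsilon_c(\sigma),\sigma\big)=\begin{cases}0,&t<1,\\ 1,&t>1.\end{cases}
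$$

*For $d=1$ and $\sigma\to0$, we have $D(\varepsilon,\sigma)\to0$ if $\varepsilon/\varepsilon_c\to0$, and $D(\varepsilon,\sigma)\to1$ if $\varepsilon/\varepsilon_c\to\infty$.*

*Proof.* **Step 1: decomposition.** Put $v=\tilde L-L$, $\tilde u_1=q$ and $\tilde u_{k+1}=K_{k+1}(\tilde L\tilde u_k)$, so that $\tilde\pi_n\propto\tilde L\tilde u_n$. By induction,

$$
\tilde u_m=w_m+\sum_{k<m}\int v(x)\tilde u_k(x)Q_{k,m}(x,\cdot)\,dx .
$$

The contamination can change the total mass by a factor exponential in $m$. We separate this factor by setting $z_m=1+Z^{-1}\sum_{k<m}\int v\tilde u_kh_k$. Then

$$
\tilde u_m=z_mu_m+(w_m-u_m)+\sum_{k<m}\int v(x)\tilde u_k(x)Q^\circ_{k,m}(x,\cdot)\,dx . \tag{4}
$$

Let $M_k=\|\tilde u_k\|_\infty/u_k(0)$. By Lemmas 5(c) and 6, there is a constant $C_1$ such that

$$
|z_{k+1}-z_k|\le C_1\varepsilon\sigma^{-d/2}M_k,\qquad
M_m\le C_1|z_m|+C_1e^{-m\sigma/2}+\varepsilon\sum_{k<m}\Gamma_{m-k}M_k. \tag{5}
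$$

**Step 2: a bound uniform in time.** Put

$$
\bar M=\frac{2C_1}{1-\varepsilon G},\qquad \delta=C_1\bar M\varepsilon\sigma^{-d/2}.
$$

It suffices to prove $D\le C\delta/\sigma$. Since $D\le1$, we may assume $\delta\le\sigma/8$.

We claim that $z_m>0$ and $M_m\le\bar Mz_m$ for all $m\le n$. Suppose this holds at all indices below $m$. The first inequality in (5) gives $|z_{k+1}/z_k-1|\le\delta$ for $k<m$. Hence $z_m>0$ and

$$
|\log(z_k/z_m)|\le2\delta(m-k)\le(m-k)\sigma/4\qquad(k\le m). \tag{6}
$$

As $z_1=1$, this implies $e^{-m\sigma/2}\le z_m$. The second inequality in (5) now gives

$$
M_m\le(2C_1+\varepsilon G\bar M)z_m=\bar Mz_m,
$$

which proves the claim.

**Step 3: total variation.** By (4),

$$
\tilde L\tilde u_n-z_nLw_n=v\tilde u_n+(1-z_n)L(w_n-u_n)+L\sum_{k<n}\int v(x)\tilde u_k(x)Q^\circ_{k,n}(x,\cdot)\,dx .
$$

Take $L^1$ norms and divide by $z_nZ$. The three terms are bounded by parts (a), (c) and (b) of Lemma 6, together with (6):

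$$
\Big\|\frac{\tilde L\tilde u_n}{z_nZ}-\pi_n\Big\|_1\le C\delta+C(e^{2\delta n}-1)e^{-n\sigma/2}+C\delta\sum_{j\ge1}e^{-j\sigma/4}\le\frac{C\delta}\sigma .
$$

The last inequality uses $e^{2\delta n}-1\le2\delta ne^{n\sigma/4}$. Normalizing the first function at most doubles this $L^1$ distance, so (3) follows.

**Step 4: the size of $G$.** For $d\ge3$, the terms $\sigma^d\Gamma_je^{j\sigma/4}$ are bounded by $Cj^{-d/2}$ and tend to $(2\pi j)^{-d/2}$. Dominated convergence gives $\varepsilon_cG\to1$. For $d=2$, direct summation gives

$$
G=(2\pi\sigma^2)^{-1}\{\log(1/\sigma)+O(1)\}.
$$

For $d=1$ it gives $G\le C\sigma^{-3/2}$. When $d\ge2$ we also have $\varepsilon_c\sigma^{-1-d/2}\to0$. All the assertions that $D\to0$ now follow from (3).

**Step 5: breakdown.** Take a constant schedule. Then $a_n$ increases to the positive root of $\sigma^2a(a-1)=1$, which exceeds $1/\sigma$. Lemmas 5(c) and 7(a) and Fatou's lemma give $\int|x|^2d\pi_\infty\le C\sigma$.

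For $b\in(0,1]$ and an integer $J$, take $\lambda_0=e^{b/J}$ and choose $\xi$ with $V(\xi)=b/J$. Then $|\xi|^2\ge2b/(\chi J)$, and (2) holds as soon as

$$
\varepsilon\,e^{-2b-\chi dJ^2\sigma^2/2}\sum_{j\le J}(2\pi j\sigma^2)^{-d/2}>1. \tag{7}
$$

In that case, apply Lemma 7(c) and Chebyshev's inequality to the ball of radius $|\xi|/2$ about $\xi$. This gives

$$
D(\varepsilon,\sigma)\ge\|\tilde\pi_\infty-\pi_\infty\|_{TV}\ge1-C\big\{J\sigma/b+(J\sigma/b)^2\big\}.
$$

It remains to satisfy (7) with $b$ fixed and $J\sigma\to0$. Write $\varepsilon=t\varepsilon_c$.

- If $d\ge3$ and $t>1$, take a large fixed $J$ and a small $b$.
- If $d=2$ and $t>1$, take $J=\lceil\sigma^{-p}\rceil$ with $1/t<p<1$, and $b$ with $tpe^{-2b}>1$.
- If $d=1$ and $t\to\infty$, take $J=\lceil1/(t\sigma)\rceil$ and $b=1$. The left side of (7) is then at least $c\sqrt t$. □

The next theorem measures the damage beyond the threshold. We use the expected loss of log-likelihood $\int V\,d\pi$, which is the Lyapunov function in Nguyen's argument. Let

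$$
F(r)=\sum_{j\ge1}r^{j-1}j^{-d/2},\qquad r(t)=\sup\{r\in(0,1]:tF(r)<1\},\qquad\sup\emptyset=0 .
$$

**Theorem 9** (worst-case bias). *Suppose Assumption 3 holds. For the constant schedule $\sigma$ and every $t>0$,*

$$
\lim_{\sigma\to0}\ \sup\Big\{\int V\,d\tilde\pi_\infty:\ \|\tilde L-L\|_1\le t(2\pi\sigma^2)^{d/2}\Big\}=\log\frac1{r(t)} .
$$

The limit does not depend on $L$. It is zero exactly when $d\ge3$ and $t\le1/\zeta(d/2)$, and infinite exactly when $t\ge1$.

*Proof.* For the lower bound, let $r(t)<r<1$, so that $tF(r)>1$. Choose $\xi$ with $L(\xi)=r$. Then (2) holds for some fixed $J$ and $\lambda_0>1$ and all small $\sigma$. Lemma 7(c) gives contaminations for which $\tilde\pi_\infty$ converges weakly to $\delta_\xi$. The lower limit is therefore at least $\log(1/r)$. Let $r\downarrow r(t)$. If $r(t)=1$, the lower bound is trivial.

For the upper bound, let $0<r<r(t)$, so that $tF(r)<1$. Put $\varepsilon=t(2\pi\sigma^2)^{d/2}$. For bounded $g$ with $\|g\|_2=1$, Lemma 7(a) gives

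$$
\lambda\ge\int L(K^{1/2}g)^2-\varepsilon\|g\|_\infty^2\longrightarrow\int Lg^2 .
$$

Taking $g$ concentrated near $0$ shows that $\lambda\ge1-o(1)$, uniformly in $\tilde L$.

Let $E=\{L\ge r\}$, $\eta=K\tilde\pi_\infty$ and $\mu=1_E\tilde\pi_\infty+\lambda^{-1}|\tilde L-L|\eta$. The fixed point equation gives $\tilde\pi_\infty\le\mu+(r/\lambda)K\tilde\pi_\infty$. For small $\sigma$ we have $r<\lambda$, and iteration yields

$$
\tilde\pi_\infty\le\sum_{j\ge0}(r/\lambda)^jK^j\mu. \tag{8}
$$

For $b,R>0$, introduce the bounded weight $W(x)=\exp\{b\min(\operatorname{dist}(x,E),R)/\sigma\}$. We have

$$
W(y)\le W(x)e^{b|x-y|/\sigma},\qquad \sup_xK^j(x)e^{b|x|/\sigma}=(2\pi j\sigma^2)^{-d/2}e^{jb^2/2}.
$$

Applying $K$ to (8) and using these two facts gives

$$
\int W\mu\le1+\frac\varepsilon\lambda\|W\eta\|_\infty\le1+\frac{te^{b^2/2}}\lambda F\Big(\frac{re^{b^2/2}}\lambda\Big)\int W\mu .
$$

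Fix $b$ small. For all small $\sigma$, the coefficient of the last integral is at most a constant less than $1$. The same holds for $(r/\lambda)\,\mathbb E e^{b|X|}$, where $X\sim\mathcal N(0,I_d)$. Hence $\int W\mu$, and then by (8) also $\int W\,d\tilde\pi_\infty$, is bounded uniformly in $\sigma$, $R$ and $\tilde L$.

Letting $R\to\infty$ gives $\int\operatorname{dist}(x,E)^2d\tilde\pi_\infty=O(\sigma^2)$. The set $E$ is compact, $V\le\log(1/r)$ on $E$, and $\nabla^2V$ is bounded. Therefore $\int V\,d\tilde\pi_\infty\le\log(1/r)+O(\sigma)$. Let $r\uparrow r(t)$. □

We return to the statistical setting of Section 2. Let $\pi_n^{(N)}$ be the iterates (1) for the likelihood $L_N$, and put

$$
P_1=N\mathcal I,\qquad P_n=N\mathcal I+(P_{n-1}^{-1}+\sigma_n^2I_d)^{-1}.
$$

Given numbers $\underline\sigma_N\in(0,1]$ and a centring $\hat\theta_N$, consider the property

$$
\sup_{n\ge1}\ \sup_{\sigma_2,\dots,\sigma_n\ge\underline\sigma_N}\big\|\pi_n^{(N)}-\mathcal N(\hat\theta_N,P_n^{-1})\big\|_{TV}\to0\quad\text{in probability.} \tag{9}
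$$

**Assumption 10.** *In a neighbourhood of $\theta_0$, the function $\log p_\theta(y)$ is $C^2$ in $\theta$ and its Hessian has an integrable envelope. At $\theta_0$ the Hessian has mean $-\mathcal I$.*

Under Assumptions 1 and 10, with probability tending to one, $\log L_N$ is strongly concave on a fixed ball about $\theta_0$ and has one stationary point there. This is the usual consistent root of the likelihood equation, and it equals $T_N+o_P(N^{-1/2})$. It need not be a global maximizer.

**Theorem 11** (Bernstein–von Mises theorem for the Bayes map).

*(a) Property (9), with $\hat\theta_N=T_N$, holds for every model satisfying Assumption 1 if and only if $\liminf\sqrt N\,\underline\sigma_N>0$.*

*(b) Property (9), with $\hat\theta_N$ the consistent root, holds for every model satisfying Assumptions 1 and 10 if and only if $\log(1/\underline\sigma_N)=o(N)$.*

Since $P_n\ge N\mathcal I$, property (9) implies that the coordinatewise median of $\pi_n^{(N)}$ equals $T_N+o_P(N^{-1/2})$. This median is therefore asymptotically efficient, even if the schedule and the stopping time depend on the data.

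*Proof.* Let $\kappa$ be the smallest eigenvalue of $\mathcal I$. For sufficiency, use the coordinates $x=\sqrt{N\kappa/2}\,(\theta-\hat\theta_N)$. The perturbation scales are then at least $\sigma=\min(1,\sqrt{N\kappa/2}\,\underline\sigma_N)$. Assumption 4 holds with a fixed $H$ whenever $|\hat\theta_N-\theta_0|\le1$.

In these coordinates the normalized $q$ has Lipschitz constant $O(N^{-1/2})$. For any $L$ satisfying Assumption 3, the density $Lh_1/Z$ has profile at least $1$, and so has bounded first moment. Hence

$$
\|\pi_n-f_n/Z\|_1\le Z^{-1}\int|q-1|Lh_1=O(N^{-1/2}), \tag{10}
$$

uniformly in $n$ and in the schedule.

**Sufficiency in (a).** Take $L(x)=\exp(-x'\mathcal Ix/\kappa)$, and let $\tilde L$ be the multiple of $L_N$ with the same integral. By Theorem 2, $\|\tilde L-L\|_1\to0$ in probability, while $\sigma$ stays bounded away from $0$. In the original coordinates, $f_n/Z$ is exactly $\mathcal N(T_N,P_n^{-1})$. So (3) and (10) give (9).

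**Sufficiency in (b).** Fix a small $\eta>0$. By the uniform law of large numbers there is an $r>0$ such that, with probability tending to one,

$$
\|N^{-1}\nabla^2\log L_N+\mathcal I\|\le\eta\quad\text{on }\{|\theta-\theta_0|\le3r\},\qquad|\hat\theta_N-\theta_0|\le r/2 .
$$

Let $\ell_0(\theta)=-\frac N2(\theta-\hat\theta_N)'\mathcal I(\theta-\hat\theta_N)$. Let $\psi$ be a fixed smooth cutoff, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Put $\tilde L=L_N/L_N(\hat\theta_N)$ and define $L$ by

$$
\log L=\ell_0+\psi\big((\theta-\hat\theta_N)/r\big)\,(\log\tilde L-\ell_0).
$$

The function $\log\tilde L-\ell_0$ vanishes with its gradient at $\hat\theta_N$. On the support of the cutoff its Hessian has norm at most $N\eta$. Therefore, on all of $\mathbb R^d$,

$$
(1-C\eta)N\mathcal I\le-\nabla^2\log L\le(1+C\eta)N\mathcal I. \tag{11}
$$

So Assumption 3 holds in the coordinates $x$, with $\Delta\le C\eta$.

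The functions $L$ and $\tilde L$ agree on $\{|\theta-\hat\theta_N|\le r\}$. Outside this ball the integral of $L$ is exponentially small in $N$, by (11). To bound the integral of $\tilde L$, note that $L_N(\hat\theta_N)\ge L_N(\theta_0)$ and that the tests in Theorem 2 satisfy

$$
E_{\theta_0}\Big[(1-\phi_N)\int_{|\theta-\theta_0|\ge r/2}\frac{L_N(\theta)}{L_N(\theta_0)}\,d\theta\Big]\le|\Theta|\sup_{|\theta-\theta_0|\ge r/2}E_\theta(1-\phi_N).
$$

By Markov's inequality, $\|\tilde L-L\|_1\le e^{-bN}$ for some $b>0$, with probability tending to one. Since $1/\sigma=e^{o(N)}$, the bound (3) tends to zero.

By (10), it remains to compare $f_n/Z$ with the Gaussian. Let $e^{-U}$ be its density in the variable $y=P_n^{1/2}(\theta-\hat\theta_N)$. By (11) and fact (BL2) of Supplement S1, $\|\nabla^2U-I_d\|\le C\eta$. By Lemma 5(a,b), the mean of $e^{-U}$ is $O(\eta)$. The identity $\int\nabla Ue^{-U}=0$ then gives $\nabla U(0)=O(\eta)$. Thus

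$$
U(y)-U(0)=|y|^2/2+O\big(\eta(|y|+|y|^2)\big).
$$

The distance to $\mathcal N(0,I_d)$ is therefore $O(\eta)$, uniformly in $n$ and in the schedule. Since $\eta$ is arbitrary, (9) follows.

**Necessity in (a).** Suppose $\liminf\sqrt N\underline\sigma_N=0$. Choose $N_1>4$ and $N_{k+1}>4N_k$ such that the integers $J_k=\lfloor1/(\sqrt{N_k}\,\underline\sigma_{N_k})\rfloor$ are at least $2$ and tend to infinity. Place disjoint half-open intervals $E_{k,1},\dots,E_{k,J_k}$ of length $\underline\sigma_{N_k}$ in $[N_k^{-1/2},2N_k^{-1/2})$.

Take $\Theta=(-1,1)$ and $\theta_0=0$. One observation consists of independent normal variables $X$ and $(X_{k,i})$ of unit variance. The mean of $X$ is $\theta$. The mean of $X_{k,i}$ is $b_kN_k^{-1/2}1\{\theta\in E_{k,i}\}$, where $b_k=(\log J_k)^{-1/4}$. The extra shift is $o(|\theta|)$, so Assumption 1 holds with score $X$ and with tests based on $\bar X$.

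Take densities with respect to the law at $\theta_0$, and let $N=N_k$. On $(-1,0)$ we have $\log L_N\le N\bar X^2/2=O_P(1)$. On $E_{k,i}$ we have $\log L_N=b_k\xi_i+O_P(1)$, uniformly, where the $\xi_i$ are independent standard normal variables. Moreover $b_k\max_i\xi_i\to\infty$ in probability.

For the constant schedule $\underline\sigma_N$, Lemma 7(b) gives $\pi_\infty^{(N)}((-1,0))\to0$ along the subsequence. This contradicts (9), since $T_N=\bar X$ is negative with probability $1/2$.

**Necessity in (b).** Suppose $\limsup N^{-1}\log(1/\underline\sigma_N)>0$. Choose $\omega\in(0,1)$ such that $(1-\omega)^N/\underline\sigma_N\to\infty$ along a subsequence. With $\varphi$ the standard normal density, consider the mixture of Kiefer and Wolfowitz (1956),

$$
p_{\mu,\tau}(y)=(1-\omega)\varphi(y)+\frac\omega\tau\varphi\Big(\frac{y-\mu}\tau\Big),\qquad(\mu,\tau)\in(-2,2)\times(0,2),\quad\theta_0=(0,1). \tag{12}
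$$

Near $\theta_0$ the model is smooth, with $\mathcal I=\omega^2\operatorname{diag}(1,2)$, and the derivatives of $\log p_\theta(y)$ are bounded by polynomials in $y$. The map $\theta\mapsto P_\theta$ extends to a weakly continuous injection on $\bar\Theta$, so Kolmogorov–Smirnov tests are uniformly consistent. Thus Assumptions 1 and 10 hold.

With probability tending to one, some $Y_i$ lies in $(-1,1)$. On the square $(Y_i,Y_i+\underline\sigma_N)\times(\underline\sigma_N,2\underline\sigma_N)$ we then have

$$
L_N\ge c\,\omega(1-\omega)^NL_N(\theta_0)/\underline\sigma_N .
$$

On a small fixed ball $U$ about $\theta_0$, strong concavity gives $\sup_UL_N=O_P(1)L_N(\theta_0)$. Lemma 7(b) yields $\pi_\infty^{(N)}(U)\to0$ along the subsequence, which contradicts (9). □

Model (12) shows how far the Bayes map can be from data cloning. Once some $Y_i$ lies in $(-2,2)$, the likelihood is unbounded, so there is no MLE. Also $\int L_N^2$ diverges like $\int_0d\tau/\tau$, so data cloning with prior $q$ is undefined from the second clone on. Yet with the square-summable schedule $\sigma_k=1/k$, iterated filtering is efficient after any number $n=e^{o(N)}$ of iterations.

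The sufficiency proof in (a) uses independence only through Theorem 2. It therefore applies to any partially observed Markov model whose normalized likelihood has the same Gaussian approximation about a consistent centre.

## Supplement

### S1. Proof of Lemma 5

We use two facts from Brascamp and Lieb (1976, Theorems 4.1 and 4.3).

**(BL1)** If $\nabla^2U\ge aI$ with $a>0$, then under the density proportional to $e^{-U}$ we have $\operatorname{Var}g\le a^{-1}\mathbb E|\nabla g|^2$.

**(BL2)** Suppose $A_1\le\nabla^2U\le A_2$ for constant positive definite matrices $A_1,A_2$. Then the Hessian of $-\log\int e^{-U(x,y)}dy$ lies between the Schur complements of $A_1$ and $A_2$. These are the quadratic forms in $x$ obtained by minimizing over $y$.

They give a criterion for having a profile. Suppose $caI\le\nabla^2U\le CaI$ with $a>0$, and that the density proportional to $e^{-U}$ has mean of norm at most $Ca^{-1/2}$. Since $\mathbb E\nabla U(X)=0$, (BL1) gives

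$$
|\nabla U(0)|\le Ca\,\mathbb E|X|\le C\sqrt a .
$$

By Taylor's formula, $e^{-U}$ has profile $a$.

Part (a) follows by induction from (BL2) and the identity

$$
\min_x\{ax^2+(y-x)^2/s\}=ay^2/(1+sa).
$$

The same induction puts $-\nabla^2\log u_k$ between $(a_k-1)I_d$ and $\chi(a_k-1)I_d$. Part (d) follows by induction, because $a\le1+1/\sigma$ implies $a/(1+\sigma^2a)\le1/\sigma$.

We prove (b) at an arbitrary index $n$. Let $(X_1,\dots,X_n)$ have density proportional to

$$
\exp\Big\{-\sum_{k=1}^nV(x_k)-\sum_{k=2}^n\frac{|x_k-x_{k-1}|^2}{2\sigma_k^2}\Big\},
$$

and let $m_k=\mathbb EX_k$. The density of $X_k$ is proportional to $f_kh_k$, and $h_k$ is log-concave. So (BL1) gives $\mathbb E|X_k-m_k|^2\le d/a_k$. The map $x\mapsto\nabla V(x)-\nabla^2V(0)x$ is $\Delta$-Lipschitz, and hence

$$
|\mathbb E\nabla V(X_k)-\nabla V(m_k)|\le\Delta\sqrt{d/a_k}.
$$

Let $\mathcal L$ be the $n\times n$ matrix of the form $\sum_{k\ge2}(x_k-x_{k-1})^2/\sigma_k^2$, and let $A=I_n+\mathcal L$. Integration by parts gives $\mathbb E\nabla V(X_k)+(\mathcal Lm)_k=0$. Take the inner product with $m_k/|m_k|$. Since $\nabla V(x)\cdot x\ge|x|^2$ and the off-diagonal entries of $\mathcal L$ are nonpositive,

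$$
\sum_lA_{kl}|m_l|\le\Delta\sqrt{d/a_k}. \tag{S1}
$$

This also holds when $m_k=0$, as the left side is then nonpositive.

Eliminating $x_1,\dots,x_{n-1}$ in turn, which is the scalar Kalman recursion, shows that

$$
(A^{-1})_{nk}=\frac{b_k}{a_k}=b_k-b_{k-1},\qquad\text{where } b_k=\prod_{i=k+1}^n\Big(1-\frac1{a_i}\Big).
$$

Here $0=b_0<b_1\le\dots\le b_n=1$, so these entries are nonnegative. Since $a_i-1\le a_{i-1}$, we have $b_k\le a_k/a_n$. Multiplying (S1) by $(A^{-1})_{nk}$ and summing over $k$ gives

$$
|m_n|\le\Delta\sqrt{d/a_n}\sum_{k=1}^n\frac{b_k-b_{k-1}}{\sqrt{b_k}}\le2\Delta\sqrt{d/a_n}.
$$

This proves (b). After normalization, $u_{n+1}$ has the same mean as $f_n$, and $a_{n+1}-1\le a_n$. Part (c) now follows from the criterion above. □

### S2. Proof of Lemma 6

The product $f_kh_k$ has a profile between $1$ and $C/\sigma$, and $\|h_k\|_\infty\le Ch_k(0)$. This proves (a).

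Now fix $k<m$, and write $Q=Q_{k,m}$, $j=m-k$ and $s=\sum_{i=k+1}^m\sigma_i^2\ge j\sigma^2$.

**Step 1: a Gaussian comparison.** For scalars $x,y$, define $\alpha,\beta,\gamma$ by

$$
\alpha x^2-2\gamma xy+\beta y^2=\min\Big\{\sum_{k<i<m}x_i^2+\sum_{k<i\le m}\frac{(x_i-x_{i-1})^2}{\sigma_i^2}:\ x_k=x,\ x_m=y\Big\}. \tag{S2}
$$

Let $S$ be the matrix of this form. By (BL2),

$$
S\otimes I_d\le-\nabla^2\log Q\le\chi\,S\otimes I_d .
$$

For $j=1$ we have $\gamma=\sigma_m^{-2}$. Increasing $m$ by one replaces $\gamma$ by

$$
\gamma^+=\frac{\gamma\,\sigma_{m+1}^{-2}}{\beta+1+\sigma_{m+1}^{-2}},
$$

so $\gamma>0$ always. Also $a_m-1=\min_x\{(a_k+\alpha)x^2-2\gamma x+\beta\}\le\beta$.

Put $\rho=\gamma/\sqrt{\alpha\beta}$. Minimizing (S2) over $x$ as well shows that $\alpha/\gamma=\psi_m$, where

$$
\psi_k=1,\qquad\psi_i=\psi_{i-1}+\sigma_i^2\sum_{k<l<i}\psi_l .
$$

Hence $\alpha/\gamma\ge1+\sum_i(i-k-1)\sigma_i^2$. By symmetry, $\beta/\gamma\ge1+\sum_i(m-i)\sigma_i^2$.

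Moreover, $\psi_m$ is nondecreasing in each $\sigma_i$. For the constant schedule it equals $\cosh((j-\frac12)\nu)/\cosh(\nu/2)$, where $\nu=2\operatorname{arsinh}(\sigma/2)\in[\sigma/2,\sigma]$. The same lower bound holds for $\beta/\gamma$. Therefore

$$
\rho^2\le\frac1{1+(j-1)s},\qquad\rho\le Ce^{-j\sigma/2}. \tag{S3}
$$

**Step 2: the mixed derivative.** We claim that

$$
\|\nabla_x\nabla_y\log Q\|\le\gamma. \tag{S4}
$$

We integrate out one site at a time, as in Otto and Reznikoff (2007). For $j=1$ there is equality. For the inductive step,

$$
\nabla_x\nabla_y\log Q_{k,m+1}(x,y)=\sigma_{m+1}^{-2}\operatorname{Cov}\big(\nabla_x\log Q(x,X),X\big),
$$

where $X$ has density proportional to $Q(x,\cdot)\,L\,K_{m+1}(y-\cdot)$. The negative logarithm of this density has Hessian at least $(\beta+1+\sigma_{m+1}^{-2})I_d$. By Cauchy–Schwarz and (BL1), the right side has norm at most $\gamma^+$.

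**Step 3: the size of $Q$.** Suppose first that $(j-1)s\ge1$. Then $\rho^2\le1/2$, so $S$ is comparable to $\operatorname{diag}(\alpha,\beta)$.

The marginal $\int Q(x,\cdot)\,dx$ is one of the functions $u$, for a shifted schedule. Its profile in Lemma 5(c) is the Schur complement $\beta(1-\rho^2)$, so its mean is $O(\beta^{-1/2})$. By symmetry, the other marginal has mean $O(\alpha^{-1/2})$. The criterion of S1, in the variables $(\sqrt\alpha\,x,\sqrt\beta\,y)$, gives

$$
c\,e^{-C(\alpha|x|^2+\beta|y|^2)}\le\frac{Q(x,y)}{Q(0,0)}\le C\,e^{-c(\alpha|x|^2+\beta|y|^2)}. \tag{S5}
$$

For all $j$ and $s$ we have $Q\le(2\pi s)^{-d/2}$, since $L\le1$. The Gaussian bridge from $\xi$ to $\xi$ has mean $\xi$ and coordinate variances at most $s$. So Jensen's inequality gives

$$
Q(\xi,\xi)\ge(2\pi s)^{-d/2}L(\xi)^{j-1}e^{-\chi d(j-1)s/2}. \tag{S6}
$$

Use (S6) at $\xi=0$ when $(j-1)s\le1$, and (S5) otherwise. In both cases,

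$$
\big(\|Q\|_\infty/Q(0,0)\big)^{2/d}\le1+C\min(1,js). \tag{S7}
$$

Next, (BL2) gives $-\nabla_x^2\log Q\le\alpha'I_d$. Here $\alpha'$ is the minimum in (S2) at $(x,y)=(1,0)$, with the first sum multiplied by $\chi$. We bound it with a test path:

- If $j\le1/\sigma$, let the path decrease by $\sigma_i^2/s$ at step $i$.
- Otherwise, let it decrease to zero in $\lceil1/\sigma\rceil$ equal steps.

In either case $\alpha'\le1/s+C/\sigma$. Taylor's formula at $0$ and Lemma 5(a) give

$$
u_m(0)=\int f_k(x)Q(x,0)\,dx\ge u_k(0)Q(0,0)\Big(\frac{2\pi}{\chi a_k+\alpha'}\Big)^{d/2}.
$$

Combine this with (S7), Lemma 5(d), and the inequality $\min(1/s,j)\le\sqrt{j/s}\le1/\sigma$. The result is

$$
\frac{u_k(0)}{u_m(0)}\|Q\|_\infty\le(2\pi)^{-d/2}\Big(\frac1{j\sigma^2}+\frac C\sigma\Big)^{d/2}. \tag{S8}
$$

**Step 4: proof of (b).** Let $j\le2/\sigma$. The first bound follows from (S8), part (a), and $\|u_m\|_\infty\le Cu_m(0)$. The second follows from part (a) and

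$$
\int|Q^\circ_{k,n}(x,y)|L(y)\,dy\le2h_k(x).
$$

Let $j>2/\sigma$. Then $(j-1)s\ge1$, so (S5) holds. With $g=Lh_m$,

$$
Z\,Q^\circ_{k,m}(x,y)=\iint f_k(x')\big[Q(x,y)Q(x',y')-Q(x,y')Q(x',y)\big]g(y')\,dx'dy'.
$$

By (S4), the logarithms of the two products in the bracket differ by at most $\gamma|x-x'||y-y'|$. By (S5), the bracket is therefore at most

$$
C\rho\,Q(0,0)^2\exp\{-c\alpha(|x|^2+|x'|^2)-c\beta(|y|^2+|y'|^2)\}
$$

in absolute value. Since $f_k$ and $g$ have profiles, the lower bound in (S5) gives

$$
Q(0,0)\iint f_k(x')g(y')e^{-c\alpha|x'|^2-c\beta|y'|^2}dx'dy'\le C\iint f_k\,Q\,g=CZ.
$$

Together with (S3), this yields

$$
|Q^\circ_{k,m}(x,y)|\le Ce^{-j\sigma/2}\,Q(0,0)\,e^{-c\alpha|x|^2-c\beta|y|^2}. \tag{S9}
$$

The first bound in (b) follows from (S8) and (S9). For the second, take $m=n$. Since $\beta\ge a_n-1$,

$$
u_n(0)\int L(y)e^{-c\beta|y|^2}dy\le Cu_n(0)a_n^{-d/2}\le CZ, \tag{S10}
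$$

and the bound follows from (S8)–(S10).

**Step 5: proof of (c).** The density $Lh_1/Z$ has profile at least $1$, so it gives the unit ball mass at least $c$. Assumption 4 and the normalization of $q$ then give $q\le C$. Hence $w_m\le Cu_m$, which proves (c) when $m-1\le2/\sigma$.

For larger $m$, use $\int(q-1)Lh_1=0$ to write

$$
w_m-u_m=\int(q(x)-1)L(x)\,Q^\circ_{1,m}(x,\cdot)\,dx .
$$

With $k=1$, (S5) gives $u_m(0)=\int L(x)Q(x,0)\,dx\ge c\,Q(0,0)(1+\alpha)^{-d/2}$. So (S9) gives

$$
|w_m(y)-u_m(y)|\le Ce^{-m\sigma/2}u_m(0)e^{-c\beta|y|^2}.
$$

This is the first bound in (c), and (S10) gives the second. □

### S3. Proof of Lemma 7

(a) Consider the operator $T=\tilde L^{1/2}K\tilde L^{1/2}$ on $L^2(\{\tilde L>0\})$. It is Hilbert–Schmidt, because $K$ is bounded and $\tilde L$ is integrable. It equals $RR^*$ with $R=\tilde L^{1/2}K^{1/2}$, so it is positive semidefinite and its norm is $\lambda$.

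The kernel of $T$ is strictly positive. Hence $\lambda$ is a simple eigenvalue, with a strictly positive eigenfunction $\phi$ (Reed and Simon, 1978, Theorem XIII.43). For any bounded positive $q$,

$$
\tilde\pi_n\propto\tilde L^{1/2}\,T^{n-1}(\tilde L^{1/2}q).
$$

By the spectral theorem and Cauchy–Schwarz, $\tilde\pi_n$ converges in $L^1$ to $\tilde\pi_\infty\propto\tilde L^{1/2}\phi$. The fixed point equation is a restatement of $T\phi=\lambda\phi$.

(b) A perturbation started in $E$ lands in $E$ with probability at least $c$. Integrating the fixed point equation over $E$, where $\tilde\pi_\infty>0$, gives $\lambda\ge c\inf_E\tilde L$. Integrating it over $U$ gives $\lambda\tilde\pi_\infty(U)\le\sup_U\tilde L$.

(c) Write $Q_j=Q_{k,k+j}$ for the constant schedule. By (2), (S6) and continuity, there is a ball $E$ about $\xi$, of radius at most $\sigma$, such that

$$
\varepsilon\sum_{j\le J}\lambda_0^{-j}\inf_{E\times E}Q_j>1.
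$$

Let $\tilde L=L+v$, where $v\ge0$ is smooth, supported in $E$, and has mass $\varepsilon$. The positive bounded function $\eta=K\tilde\pi_\infty$ satisfies $\lambda\eta=K(L\eta)+K(v\eta)$. Iterating this identity gives

$$
\eta(y)\ge\sum_{j\le J}\lambda^{-j}\int v(x)\eta(x)Q_j(x,y)\,dx .
$$

Integrate against $v(y)$ and divide by $\int v\eta$. We obtain $1\ge\varepsilon\sum_{j\le J}\lambda^{-j}\inf_{E\times E}Q_j$, and so $\lambda>\lambda_0$.

The second moment $m_2=\int|x-\xi|^2d\tilde\pi_\infty$ is finite, since $\eta$ is bounded. We have $\lambda\tilde\pi_\infty\le\eta+v\eta$ and $\int v\eta\le\lambda$. Therefore

$$
\lambda m_2\le m_2+d\sigma^2+\lambda\sigma^2 .
$$

It follows that $m_2\le(d+\lambda)\sigma^2/(\lambda-1)\le(d+\lambda_0)\sigma^2/(\lambda_0-1)$. □
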